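# The Arithmetic Cost of Derandomizing Additive Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random matrix of rank $r$, generated without looking at the input, makes an $n\times n$ matrix of nullity at most $r$ nonsingular when added to it. We ask what it costs to find such a preprocessor with little or no randomness. Our algorithms use the four arithmetic operations and branching, compute exactly, and must handle inputs of unrestricted conditioning.

We give an explicit list of $2nr-r^2+1$ preprocessors that serves all complex inputs of nullity at most $r<n$, and we show that no shorter list does. For $r\le n/2$, an algorithm with complex arithmetic and zero tests that shortens this list by a fixed fraction needs $\Omega(n^\omega)$ multiplications and divisions for a single candidate, where $\omega$ is the exponent of matrix multiplication. For real arithmetic with comparisons we prove a similar sharp threshold for Hermitian positive semidefinite inputs and factored preprocessors of any rank from $r$ to $n/2$. In that model a deterministic algorithm needs $\Omega(n^\omega)$ operations even for real inputs of nullity one. The method also gives lower bounds for augmentation and for finding the range of a low-rank matrix.

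**Key Words:** Additive preprocessing, Derandomization, Augmentation, Matrix multiplication, Border rank, Lower bounds

## 1 Introduction

### 1.1 The last random step of additive preprocessing

Pan, Qian and Zheng [PQZ11] treat an $n\times n$ matrix $A$ of small nullity or numerical nullity $r$ by passing to $C=A+UV^H$, where $U$ and $V$ are random $n\times r$ matrices. If $A$ has nullity $r$ and $C$ is nonsingular, then $C^{-1}U$ and $C^{-H}V$ are bases for the null spaces of $A$ and $A^H$. In their Section 5.3 they use these bases to replace the random preprocessor by one whose quality no longer depends on chance.

One random step survives this derandomization. It supplies the first pair $U,V$ for which $C$ is nonsingular. Almost every pair will do, and for $r=1$ we only need a vector outside the range of $A$ and a vector outside the range of $A^H$. Elimination finds such vectors, but it costs as much as solving a linear system with the matrix $A$. This suggests our question.

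*Can the initial preprocessor be found deterministically at a lower cost? If not, how much randomness does a cheaper algorithm need?*

### 1.2 A threshold for the number of seeds

We measure randomness by the number $m$ of seeds, so that $b$ random bits give $m=2^b$ and a deterministic algorithm has $m=1$. We require only that for every input at least one seed works. The cost is the worst-case number of multiplications and divisions in a single run. Linear operations and tests are free.

Let the inputs be the complex matrices of nullity at most $r$, where $1\le r\le n/2$, and let the preprocessors have rank at most $r$. For algorithms with complex arithmetic and zero tests we prove the following.

* With $2nr-r^2+1$ seeds the cost is zero, because an explicit fixed list works (Theorem 3.1). No shorter fixed list works (Corollary 5.1).
* With at most $(1-\epsilon)(2nr-r^2)$ seeds, for any fixed $\epsilon>0$, the cost is $\Omega(n^\omega)$ (Corollary 5.2).

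Elimination needs one seed and $n^{\omega+o(1)}$ operations. So an algorithm of cost $o(n^\omega)$ gains asymptotically nothing from seeing its input, whereas at the cost of matrix multiplication it needs no randomness at all. For inputs of nullity exactly $r$ the same statements hold with $2r(n-r)$ in place of $2nr-r^2$.

### 1.3 Comparisons, larger preprocessors, and augmentation

Numerical algorithms also compare magnitudes and take complex conjugates, and they may use factors $U$ and $V$ with $k>r$ columns. Theorem 6.1 allows all of this. It bounds the cost of finding an $n\times k$ matrix $U$ such that $(A\mid U)$ has rank $n$. Both additive preprocessing and augmentation require such a matrix.

For Hermitian positive semidefinite inputs of nullity $r$ and for $r\le k\le n/2$ we again obtain a sharp threshold, now at
$$\frac{r(n-r)}{k-r+1}$$
seeds. Above it the cost is zero, and a fixed fraction below it the cost is $\Omega(n^\omega)$.

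The deterministic bound also holds for real inputs. In particular, given a real $n\times n$ matrix of rank $n-1$, it takes $\Omega(n^\omega)$ operations to produce $\lfloor n/2\rfloor$ vectors that do not all lie in its range.

### 1.4 Low-rank matrices and conditioning

The dual preprocessing of [PQZ11] recovers the range of a matrix of rank $q$ from its product with a random multiplier. For multipliers with $k$ columns, $q\le k<n$, we locate the threshold at $q(n-q)/(k-q+1)$ seeds for complex inputs. A fixed fraction below it the cost is $\Omega(q^\omega)$ (Theorem 6.2).

We also show that fixed lists of nearly optimal length can precondition. About $2(1+\epsilon)r(n-r)$ candidates suffice to reach a condition number $n^{O(1/\epsilon)}\sigma_1(A)/\sigma_{n-r}(A)$ for all normalized matrices with a sufficiently large polynomial gap between $\sigma_{n-r}$ and $\sigma_{n-r+1}$ (Theorem 3.2). These lists are not explicit.

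### 1.5 The method and its limits

The output of our problem carries almost no information about the input, so we do not try to read a matrix product off it. We argue in two steps instead. First, a cheap algorithm cannot branch near a generic matrix of a suitable lower rank, and so its output is analytic there. Second, every neighborhood of that matrix contains a family of admissible inputs whose topology defeats any short list of analytic rules.

The lower bounds concern exact arithmetic without square roots. We have no bound on the ratio $\sigma_1/\sigma_{n-r}$ of the hard inputs, and we claim nothing for inputs on which this ratio is bounded, or about bit complexity. The bounds are unconditional, but they exceed the input size in order of magnitude only if $\omega>2$.

### 1.6 Related and further works

Random low-rank preprocessing has been analyzed further in [PZ14] and [SS20]. The paper [CDDR26] reduces the randomness of oblivious conditioning perturbations, with no restriction on their rank. We know of no earlier lower bound on the cost of computing a preprocessor from the input.

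Bürgisser, Karpinski and Lickteig [BKL91] proved that several tasks, including the computation of a basis of the null space, are as hard as matrix multiplication. Our task asks for much less than a null vector. The closest earlier result, and a main ingredient here, is the theorem of Andrews [A22], which builds on [AF22]. It says that a nonzero polynomial vanishing on all matrices of rank at most $\rho$ is as hard as multiplying matrices of order proportional to $\rho$. Lemma 4.2 is a variant of it. We include a proof because we need a form that permits divisions while additions remain free.

Bruns and Schwänzl [BS90] proved that the matrices of nullity greater than $r$ can be defined by $2nr-r^2+1$ polynomial equations and by no fewer. Lemma 5.1(a) is a local analytic version of their lower bound, and its cohomological method comes from [N80] and [BS90]. Theorem 3.1 shows that the minimum is attained by equations of the special form $\det(A+E_i)=0$ with $\operatorname{rank}E_i\le r$.

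Fixed lists of one-sided multipliers are known as rank extractors or lossless rank condensers [GR08], [FG15]. Lemma 3.1 is known in that setting, and the isolation of one monomial in the proof of Theorem 3.1 follows the same tradition. The use of cup products to count continuous rules goes back to Schwarz and Smale [S87].

We leave open the exact threshold for non-Hermitian inputs when conjugation and comparisons are allowed, and the threshold for real inputs of nullity greater than one.

### 1.7 Organization of the paper

Section 2 fixes the model and recalls standard results. Section 3 constructs the fixed lists. Section 4 shows that cheap algorithms do not branch near a generic matrix of low rank. Sections 5 and 6 deduce the lower bounds for complex and real arithmetic, respectively.

## 2 Definitions and basic results

### 2.1 Matrices

$A^H$ is the Hermitian transpose of $A$, $\mathcal R(A)$ is its range, and $\operatorname{nul}A$ is its nullity. $\sigma_j(A)$ is its $j$th largest singular value, $\|A\|=\sigma_1(A)$, and $\kappa(C)=\|C\|\,\|C^{-1}\|$. $A_{I,J}$ is the submatrix with row set $I$ and column set $J$. $P_Y$ is the orthogonal projector onto a subspace $Y$. We write "PSD" for "complex Hermitian positive semidefinite".

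An $n\times k$ matrix $U$ *completes* $A$ if $(A\mid U)$ has rank $n$, that is, if $U^H$ is injective on the null space of $A^H$. This is necessary for the nonsingularity of each of the matrices
$$A+UV^H,\qquad \begin{pmatrix}A&-U\\ V^H&W\end{pmatrix}.$$
If $A$ is PSD, it is also sufficient for the nonsingularity of $A+UU^H$.

### 2.2 Algorithms, seeds, and cost

A *tree* is a finite computation tree (cf. [BCS97, Chapter 4]). An inner node does one of three things. It forms a linear combination, with constant coefficients, of 1 and the available values; or it multiplies or divides two available values; or it branches on an available value. A leaf names the output values.

A *complex tree* operates on complex numbers and tests whether a value is zero. A *real tree* operates on real numbers and tests whether a value is negative, zero or positive. It represents complex inputs and outputs by their real and imaginary parts.

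Each problem has a set of *admissible* inputs. A tree must not divide by zero on these, and its *cost* is the largest number of multiplication and division nodes that it visits on one of them. Nothing is required on other inputs.

An *algorithm with $m$ seeds* is a family of $m$ trees. Its cost is the largest of their costs, not the sum. It *succeeds* if for every admissible input at least one tree gives a valid output. A fixed list of $m$ candidates is an algorithm with $m$ seeds and cost zero.

### 2.3 Border rank

The rank of a complex trilinear form is the least number of products of three linear forms that sum to it. The forms of *border rank* at most $s$ make up the Zariski closure of the forms of rank at most $s$. Restriction to subspaces does not increase border rank.

Let $\underline R(h)$ be the border rank of the form $\operatorname{trace}(P_1P_2P_3)$ on $h\times h$ matrices, with $\underline R(0)=0$. By Bini's theorem $\underline R(h)\ge h^\omega$ [BCS97, Chapters 15 and 20]. All our lower bounds use the quantity
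$$\lambda(\rho)=\frac{\underline R(\lfloor\rho/3\rfloor)-6}{9}\ \ge\ \frac{\lfloor\rho/3\rfloor^\omega-6}{9}.\tag{2.1}$$

### 2.4 Results from geometry and topology

**Fact 2.1** (Borel [B91, Theorem 10.4]). *A connected solvable linear algebraic group acting algebraically on a nonempty complex projective algebraic set has a fixed point.*

Convex domains in $\mathbb C^N$ are Stein manifolds. The Stein property is preserved when we remove the zero set of one holomorphic function or pass to a closed complex submanifold.

**Fact 2.2.** *Let a complex manifold of dimension $N$ be covered by $m$ Stein open sets, all of whose nonempty intersections are Stein. Then its cohomology modulo 2 vanishes in all degrees $i\ge N+m$.*

For $m=1$ this is the theorem of Andreotti and Frankel [AF59]. The general case follows by induction from the Mayer–Vietoris sequence.

Let $\mathrm{Gr}_s(\mathbb F^c)$ be the manifold of $s$-dimensional subspaces of $\mathbb F^c$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Let $\gamma$ be its tautological bundle, whose fiber over $Y$ is $Y$.

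**Fact 2.3** (Pieri's rule [F98, Section 14.7]). *The integral cohomology of $\mathrm{Gr}_s(\mathbb C^c)$ has a basis indexed by the Young diagrams with at most $s$ rows and $c-s$ columns. For $1\le p\le c-s$, multiplication by the $p$th Chern class of $\mathbb C^c/\gamma$ sends a diagram to the sum of all such diagrams obtained from it by adding $p$ boxes, no two in one column.*

## 3 Preprocessors that ignore the input

### 3.1 An explicit list

**Algorithm 3.1. Additive preprocessing with one parameter.**

INPUT: *Integers $0<r<n$ and a real seed $t$.*

OUTPUT: *Real $n\times r$ matrices $U(t)$ and $V(t)$, which define $E(t)=U(t)V(t)^T$.*

COMPUTATIONS: *Form the $n\times r$ Cauchy matrix $W=(1/(i+j))_{i,j}$ and set*
$$U(t)=\operatorname{diag}(t,t^2,\dots,t^n)\,W,\qquad V(t)=\operatorname{diag}(1,t,\dots,t^{n-1})\,W.$$

**Theorem 3.1.** *Let $A\in\mathbb C^{n\times n}$.*

*(a) If $\operatorname{nul}A\le r$, then $A+E(t)$ is singular for at most $2nr-r^2$ values of $t$.*

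*(b) If $\operatorname{nul}A=r$, then it is singular for at most $2r(n-r)$ nonzero values of $t$.*

*Proof.* All minors of $W$ are positive by Cauchy's formula. By the Cauchy–Binet formula the minors of $E(1)=WW^T$ of order at most $r$ are positive, and the larger ones vanish. Hence
$$\det(A+E(t))=\sum_{|I|=|J|\le r}\pm\, t^{w(I,J)}\det E(1)_{I,J}\,\det A_{I^c,J^c},\qquad w(I,J)=\sum_{i\in I}i+\sum_{j\in J}(j-1).\tag{3.1}$$
For $|I|=|J|=s$ we have $s^2\le w(I,J)\le 2ns-s^2$. So the polynomial (3.1) has degree at most $2nr-r^2$. If $\operatorname{nul}A=r$, then only $s=r$ contributes and the polynomial is divisible by $t^{r^2}$. It remains to show that it is nonzero.

The minor $\det A_{I^c,J^c}$ is nonzero exactly when the columns $\mathbf a_j$ of $A$ for $j\notin J$ and the coordinate vectors $\mathbf e_i$ for $i\in I$ together form a basis. Give $\mathbf a_j$ the weight $1-j$ and $\mathbf e_i$ the weight $i$. That basis then has total weight $w(I,J)-n(n-1)/2$.

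The $2n$ weights are distinct, so there is a unique basis of least weight, and greedy selection finds it. Greedy selection scans all columns of $A$ first. Hence this basis has $|I|=|J|=\operatorname{nul}A\le r$. Its term in (3.1) is nonzero, and every other nonzero term has a higher degree. □

### 3.2 Multipliers with extra columns

**Lemma 3.1** (cf. [FG15]). *Let $0<s\le k<n$ and $m(k-s+1)>s(n-s)$. Then there are real $n\times k$ matrices $U_1,\dots,U_m$ such that on every $s$-dimensional subspace of $\mathbb C^n$ at least one $U_i^H$ is injective.*

*Proof.* For a fixed subspace $Y$, the complex matrices $U$ for which $U^T$ is not injective on $Y$ form a variety of codimension $k-s+1$. The subspaces form a variety of dimension $s(n-s)$. So the $m$-tuples that fail on some subspace lie in an algebraic set of codimension at least $m(k-s+1)-s(n-s)>0$. Such a set cannot contain all real tuples. □

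### 3.3 Short lists that precondition

**Theorem 3.2.** *Let $0<r<n$ and $d=r(n-r)$. Let $\ell>d$ be an integer and write $K=(64d)^{\ell/(\ell-d)}$. There are $2\ell-1$ matrices $U_i\in\mathbb C^{n\times r}$ with orthonormal columns and with the following property. If $\|A\|=1$, $\sigma_{n-r}(A)>0$ and $\sigma_{n-r+1}(A)\le\sigma_{n-r}(A)/(8K)$, then for some $i$ the matrix $A+U_iU_i^H$ is nonsingular and*
$$\kappa(A+U_iU_i^H)\le 16K/\sigma_{n-r}(A).$$

*Proof.* Equip $\mathrm{Gr}_r(\mathbb C^n)$ with its invariant probability measure and with the metric $\|P_Y-P_{Y'}\|$, the sine of the largest principal angle. For $r\le n/2$ the squared sines of the principal angles between a fixed and a random subspace have a density on $[0,1]^r$ proportional to
$$\prod_i x_i^{n-2r}\prod_{i<j}(x_i-x_j)^2$$
(see [BN02]). This density is homogeneous of degree $d-r$, and so a ball of radius $x\le1$ has measure $x^{2d}$. Orthogonal complementation gives the same formula for $r>n/2$.

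Put $\delta=K^{-1/2}$. A maximal $\delta$-separated set is a $\delta$-net with at most $(2/\delta)^{2d}$ points. Choose the ranges of the $U_i$ independently at random. The number $\sigma_r(P_YU_i)$ is the cosine of the largest principal angle, so it is at most $2\delta$ with probability $1-(1-4\delta^2)^d\le4d\delta^2$. The probability that this happens for $\ell$ indices at some point of the net is at most
$$(2/\delta)^{2d}\binom{2\ell-1}{\ell}(4d\delta^2)^\ell<(64d)^\ell\delta^{2(\ell-d)}=1.$$
Fix a choice for which it does not happen. The function $Y\mapsto\sigma_r(P_YU_i)$ is 1-Lipschitz. So for every $Y$ at most $\ell-1$ indices satisfy $\sigma_r(P_YU_i)\le\delta$.

Write $\sigma=\sigma_{n-r}(A)$, and obtain $\tilde A$ from $A$ by replacing its $r$ smallest singular values by zeros. Let $X$ and $Y$ be the null spaces of $\tilde A$ and $\tilde A^H$. Some $U=U_i$ satisfies both $\sigma_r(P_XU)>\delta$ and $\sigma_r(P_YU)>\delta$.

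Let $(\tilde A+UU^H)\mathbf x=\mathbf b$ and $\mathbf z=U^H\mathbf x$. Write $\mathbf x=\mathbf x_0+\mathbf x_1$ with $\mathbf x_0\in X$ and $\mathbf x_1\perp X$. The equations
$$P_YU\mathbf z=P_Y\mathbf b,\qquad \tilde A\mathbf x_1=\mathbf b-U\mathbf z,\qquad U^H\mathbf x_0=\mathbf z-U^H\mathbf x_1$$
give in turn
$$\|\mathbf z\|\le\frac{\|\mathbf b\|}{\delta},\qquad \|\mathbf x_1\|\le\frac{2\|\mathbf b\|}{\delta\sigma},\qquad \|\mathbf x_0\|\le\frac{3\|\mathbf b\|}{\delta^2\sigma}.$$
Since $\mathbf x_0\perp\mathbf x_1$, we obtain $\sigma_n(\tilde A+UU^H)\ge\sigma/(4K)$. Hence $\sigma_n(A+UU^H)\ge\sigma/(8K)$, whereas $\|A+UU^H\|\le2$. □

For $\ell=\lceil(1+\epsilon)d\rceil$ we have $K\le(64d)^{1+1/\epsilon}$. By Corollary 5.1 below, even nonsingularity requires $2d+1$ candidates.

## 4 Cheap algorithms near a matrix of low rank

For a complex polynomial $F$ let $\tau(F)$ be the maximum, over all points $x$, of the border rank of the third derivative $D^3F(x)$. The condition that this border rank is at most $s$ is algebraic both in $x$ and in the coefficients of $F$. So it is enough to check it for $x$ in a nonempty open set. Moreover the polynomials of bounded degree with $\tau(F)\le s$ form a Zariski closed cone, which is invariant under invertible linear changes of variables.

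**Lemma 4.1.** *Suppose that a program without branching computes a nonzero rational function $f$ with at most $L$ multiplications and divisions, and that its divisors $g_1,\dots,g_s$ are nonzero rational functions. Then for some nonnegative integers $e_j$ the function $F=fg_1^{e_1}\cdots g_s^{e_s}$ is a polynomial, and $\tau(F)\le9L+6$.*

*Proof.* We construct polynomials $G_0=1,G_1,\dots,G_s$, each a product of powers of the divisors, such that all values computed before division number $j+1$ lie in $\mathbb C[x][1/G_j]$. Given $G_j$, choose $e$ such that $g_{j+1}G_j^e$ is a polynomial, and put $G_{j+1}=g_{j+1}G_j^{e+1}$. Both $1/G_j$ and $1/g_{j+1}$ lie in $\mathbb C[x][1/G_{j+1}]$, as required. Finally take $F=fG_s^e$ for a large $e$.

Fix a point at which the program is defined and $f\neq0$. Near this point $F=\exp(\log f+\sum_je_j\log g_j)$. So we can compute $F$ by appending linear operations and at most $L+2$ steps of the form $w=\phi(u)$, where $\phi$ is a holomorphic function of one variable.

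Take all derivatives at the fixed point, and attach bilinear forms of rank at most one to the steps as follows:

* $Du\otimes Dv$ and $Dv\otimes Du$ to a product $w=uv$;
* $Dw\otimes Dv$ and $Dv\otimes Dw$ to a quotient $w=u/v$;
* $Du\otimes Du$ to a step $w=\phi(u)$.

There are at most $3L+2$ of these forms. Let $\mathcal B$ be their span. Let $\mathcal T$ be the span of the trilinear forms obtained by multiplying a member of $\mathcal B$, in any two of the three arguments, by a linear form in the third. Every member of $\mathcal T$ has rank at most $3(3L+2)$.

We claim that $D^2w\in\mathcal B$ and $D^3w\in\mathcal T$ for every computed value $w$. This holds for inputs and constants, and linear operations preserve it. For a product, the Leibniz rule gives
$$D^2(uv)=uD^2v+vD^2u+Du\otimes Dv+Dv\otimes Du.$$
It also expresses $D^3(uv)$ as $uD^3v+vD^3u$ plus six products of a second and a first derivative. For a quotient, apply these two formulas to $u=wv$ and solve first for $D^2w$ and then for $D^3w$.

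For $w=\phi(u)$ we have $D^2w=\phi'D^2u+\phi''Du\otimes Du$. The form $D^3w$ is a combination of $D^3u$, three products of $D^2u$ and $Du$, and $Du\otimes Du\otimes Du$. This proves the claim, and so $D^3F$ has rank at most $9L+6$ on a nonempty open set. □

**Lemma 4.2** (cf. [A22]). *If a nonzero polynomial $F$ on $\mathbb C^{n\times n}$ vanishes on all matrices of rank at most $\rho$, then $\tau(F)\ge\underline R(\lfloor\rho/3\rfloor)$.*

*Proof.* Consider, up to scalar factors, the nonzero polynomials $G$ that vanish on these matrices and satisfy $\deg G\le\deg F$ and $\tau(G)\le\tau(F)$. They form a nonempty projective algebraic set. It is invariant under the substitutions $Z\mapsto B_-ZB_+$, where $B_-$ and $B_+$ are nonsingular lower and upper triangular matrices.

By Fact 2.1 some such $G$ satisfies $G(B_-ZB_+)=\chi(B_-,B_+)G(Z)$ for a character $\chi$. A character of this group is a Laurent monomial in the diagonal entries. Let $\Delta_j(Z)$ be the leading principal minor of order $j$. Triangular factorization of a generic matrix $Z$ now gives
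$$G(Z)=G(I)\prod_{j=1}^n\Delta_j(Z)^{a_j}$$
for some integers $a_j$. In particular $G(I)\ne0$, and we scale so that $G(I)=1$.

The $\Delta_j$ are distinct irreducible polynomials, so all $a_j\ge0$. Since $G$ vanishes at $\operatorname{diag}(I_\rho,O)$, we have $a_j>0$ for some $j>\rho$. Hence $\mu_i=\sum_{j\ge i}a_j$ is positive for all $i\le\rho$.

Put $h=\lfloor\rho/3\rfloor$ and substitute
$$Z=\operatorname{diag}\left(\begin{pmatrix}I_h&P_1&O\\O&I_h&P_2\\P_3&O&I_h\end{pmatrix},\ I_{n-3h}\right).$$
Then $\Delta_j=1$ for $j\le2h$. For $1\le i\le h$, the minor $\Delta_{2h+i}$ is the leading minor of order $i$ of the Schur complement $I_h+P_3P_1P_2$. Finally $\Delta_j=\Delta_{3h}$ for $j>3h$. Therefore
$$G(Z)=1+\sum_{i=1}^h\mu_{2h+i}\,(P_3P_1P_2)_{ii}+(\text{terms of degree at least }6).$$
After scaling the rows of $P_3$, the cubic term becomes the matrix multiplication form. It is a restriction of $D^3G(I)$, and so $\underline R(h)\le\tau(G)\le\tau(F)$. □

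In the next theorem the input space $\mathcal X$ is $\mathbb C^{n\times n}$ for complex trees. For real trees it is either $\mathbb R^{n\times n}$ or the space of Hermitian matrices. The set $\mathcal X_\rho$ consists of the matrices of rank $\rho$ in $\mathcal X$, and in the Hermitian case only of the PSD ones.

**Theorem 4.1.** *Let $0\le\rho<n$, and let every matrix in $\mathcal X_\rho$ be a limit of admissible inputs from $\mathcal X$. Suppose that finitely many trees have cost at most $L<\lambda(\rho)$. Then some $A_0\in\mathcal X_\rho$ has a neighborhood in $\mathcal X$ on which each tree follows a single path to a leaf, with no division by zero. On this neighborhood all outputs are continuous, and for complex trees they are holomorphic.*

*Proof.* The real and imaginary parts of the entries of a Hermitian matrix are the complex linear functions $(a_{ij}+a_{ji})/2$ and $(a_{ij}-a_{ji})/(2\sqrt{-1})$. So in all three cases the values computed along a path are rational functions on $\mathbb C^{n\times n}$.

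Consider the test and division nodes that are preceded by at most $L$ multiplications and divisions, and by no division by the zero function. Whenever the tested value or the divisor $f$ at such a node is not the zero function, form the polynomial $F$ of Lemma 4.1. We have $\tau(F)\le9L+6<\underline R(\lfloor\rho/3\rfloor)$. By Lemma 4.2, $F(GH^T)$ is a nonzero polynomial in the $n\times\rho$ matrices $G$ and $H$.

Multiply these finitely many polynomials together and by $\Delta_\rho(GH^T)$. The product is nonzero. Hence it vanishes neither on all real pairs $(G,H)$ nor on all pairs $(G,\overline G)$. In each of the three cases we thus find $A_0=GH^T\in\mathcal X_\rho$ at which none of the polynomials $F$ vanishes.

Now descend any one of the trees. Suppose that a whole neighborhood of $A_0$ reaches a certain node without dividing by zero. The neighborhood contains an admissible input, so the path to this node has at most $L$ multiplications and divisions. Only test and division nodes need attention. Let $f$ be the tested value or the divisor.

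If $f$ is the zero function, then the node is a test, because an admissible input never causes division by zero. The whole neighborhood takes the same branch. Otherwise $F(A_0)\ne0$ implies $f(A_0)\ne0$. On a smaller neighborhood $f$ has no zeros, and in the real case it has a constant sign. In either case a neighborhood of $A_0$ passes to the next node. The trees are finite, so the theorem follows. □

## 5 Lower bounds for complex arithmetic

### 5.1 Common zeros of holomorphic functions

**Lemma 5.1.** *Let $0<r<c$ and $\eta>0$. Let $f_1,\dots,f_m$ be holomorphic in the ball $B=\{S\in\mathbb C^{c\times c}:\|S\|<\eta\}$, and let them vanish wherever $\operatorname{nul}S>r$.*

*(a) If $m\le2cr-r^2$, then they have a common zero of nullity at most $r$.*

*(b) If $m\le2r(c-r)$, then they have a common zero of nullity exactly $r$.*

*Proof.* We use cohomology modulo 2. The *top degree* of a space is the largest degree in which its cohomology is nonzero.

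For $0\le j\le r$ let $\Sigma_j$ be the set of matrices of nullity $j$ in $B$. It is a complex manifold of dimension $c^2-j^2$. Moving the nonzero singular values linearly to $\eta/2$ is a deformation retraction of $\Sigma_j$ onto a scaled copy of the manifold of partial isometries of rank $c-j$.

That manifold is compact and has no boundary. A point of it is given by two subspaces of dimension $c-j$ and a unitary map between them. Its real dimension, and hence the top degree of $\Sigma_j$, is
$$4j(c-j)+(c-j)^2=(c^2-j^2)+2j(c-j).\tag{5.1}$$

We prove (b) first. Let $f$ be a product of one or more of the $f_i$. Since $f$ vanishes wherever the nullity exceeds $r$, the set $\Sigma_r\cap\{f\ne0\}$ is a closed submanifold of the Stein manifold $B\cap\{f\ne0\}$. So it is Stein. If the $f_i$ have no common zero on $\Sigma_r$, then Fact 2.2 and (5.1) give $2r(c-r)<m$.

For (a), consider the open sets $X_j=\Sigma_0\cup\dots\cup\Sigma_j$. We claim that $X_j$ has top degree
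$$D_j=c^2+2cj-j^2.$$
For $j=0$ this is (5.1). For $j>0$ the manifold $\Sigma_j$ is closed in $X_j$ and has real codimension $2j^2$. The Thom isomorphism gives
$$H^i(X_j,X_{j-1})\cong H^{i-2j^2}(\Sigma_j).$$
By (5.1) this group is nonzero for $i=D_j$ and zero for $i>D_j$. Moreover $D_j-D_{j-1}=2(c-j)+1\ge3$. So the exact sequence of the pair shows that $H^i(X_j)\cong H^i(X_j,X_{j-1})$ for $i\ge D_j$. This proves the claim.

If the $f_i$ have no common zero in $X_r$, then $X_r$ is the union of the Stein sets $B\cap\{f_i\ne0\}$, whose intersections are also Stein. Fact 2.2 gives $D_r<c^2+m$, that is, $2cr-r^2<m$. □

### 5.2 The threshold

In this subsection each tree returns a matrix $E$ of rank at most $r$ on every admissible input $A$. It may return the entries of $E$ or two factors of $E$. The output is valid if $A+E$ is nonsingular.

**Theorem 5.1.** *Let $0<r<c\le n$. A successful complex algorithm with $m$ seeds has cost at least $\lambda(n-c)$ in each of the following cases:*

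*(a) the admissible inputs are the matrices of nullity at most $r$, and $m\le2cr-r^2$;*

*(b) the admissible inputs are the matrices of nullity exactly $r$, and $m\le2r(c-r)$.*

*Proof.* Suppose that the cost is smaller, and put $\rho=n-c$. Since $c>r$, every matrix of rank $\rho$ is a limit of admissible inputs. Theorem 4.1 gives a matrix $A_0$ of rank $\rho$ near which all outputs $E_i(A)$ are holomorphic.

Write $A_0=P\operatorname{diag}(I_\rho,O)Q$ with $P$ and $Q$ nonsingular. For $S\in\mathbb C^{c\times c}$ in a small ball put
$$A(S)=P\operatorname{diag}(I_\rho,S)\,Q,\qquad f_i(S)=\det\bigl(A(S)+E_i(A(S))\bigr).$$
Then $\operatorname{nul}A(S)=\operatorname{nul}S$.

If $\operatorname{nul}S>r$, then $A(S)$ is a limit of admissible inputs. By continuity $E_i(A(S))$ has rank at most $r$, and so $f_i(S)=0$. Lemma 5.1 now yields an admissible input $A(S)$ on which all $m$ trees fail, a contradiction. □

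Write $N=2nr-r^2$ in case (a) and $N=2r(n-r)$ in case (b).

**Corollary 5.1.** *For $0<r<n$ the shortest successful fixed list has exactly $N+1$ members.*

*Proof.* By Theorem 3.1 the list $E(1),\dots,E(N+1)$ succeeds. For the lower bound apply Lemma 5.1 with $c=n$ and $f_i(S)=\det(S+E_i)$. □

**Corollary 5.2.** *Let $1\le r\le n/2$ and fix $0<\epsilon<1$. A successful complex algorithm with at most $(1-\epsilon)N$ seeds has cost at least $\lambda(\lfloor\epsilon n/2\rfloor)=\Omega(n^\omega)$.*

*Proof.* Take $c=n-\lfloor\epsilon n/2\rfloor>r$. In both cases the bound on $m$ in Theorem 5.1 equals $N-2r(n-c)\ge N-\epsilon nr$. This is at least $(1-\epsilon)N$, because $N\ge nr$. □

**Corollary 5.3.** *Let $1\le r\le n/2$ and $n\to\infty$. A complex algorithm of cost $o(n^\omega)$ with $M$ equally likely seeds fails on some admissible input with probability at least $\min\{1,(1-o(1))N/M\}$. Algorithm 3.1 with $t$ uniform in $\{1,\dots,M\}$ fails on every admissible input with probability at most $N/M$.*

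*Proof.* Fix $\epsilon$ and select $\min\{M,\lfloor(1-\epsilon)N\rfloor\}$ seeds. For large $n$, Corollary 5.2 gives an input on which all of them fail. The second statement is Theorem 3.1. □

**Remark 5.1.** The exponent $\omega$ in Corollary 5.2 is optimal. For any $\beta>\omega$, the algorithm of [IMH82] finds a maximal nonsingular submatrix of $A$ in $O(n^\beta)$ operations. Its Schur complement is zero. Adding an identity matrix in the complementary rows and columns therefore makes $A$ nonsingular, and this preprocessor has rank $\operatorname{nul}A$.

## 6 Lower bounds for real arithmetic with comparisons

### 6.1 An obstruction for continuous rules

The outputs of a real tree need not be holomorphic, so we use a lemma that requires only continuity. Here $\mathbb F^j$ also denotes the trivial bundle of rank $j$.

**Lemma 6.1.** *Let $0<s<c$, $1\le p\le c-s$ and $j\ge0$. Let*
$$\phi_1,\dots,\phi_m:\ \gamma\oplus\mathbb F^j\longrightarrow\mathbb F^{s+j+p-1}$$
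*be continuous, fiberwise linear maps over $\mathrm{Gr}_s(\mathbb F^c)$. Assume that $mp\le s(c-s)$ if $\mathbb F=\mathbb C$, and that $mp\le c-s$ if $\mathbb F=\mathbb R$. Then at some point none of the $\phi_i$ is injective.*

*Proof.* Use integral Chern classes for $\mathbb F=\mathbb C$ and Stiefel–Whitney classes for $\mathbb F=\mathbb R$ [MS74]. Let $\alpha$ be the $p$th class of $\mathbb F^c/\gamma$.

Let $O_i$ be the open set where $\phi_i$ is injective. Over $O_i$ the cokernel of $\phi_i$ is a bundle of rank $p-1$. By the Whitney formula its total class is the inverse of the total class of $\gamma$, and the same is true of $\mathbb F^c/\gamma$. Hence $\alpha$ vanishes on $O_i$ and lifts to a class relative to $O_i$. If the sets $O_i$ cover the Grassmannian, then the product of these lifts is zero, and so $\alpha^m=0$. We show that $\alpha^m\neq0$.

For $\mathbb F=\mathbb C$, fill the $s\times(c-s)$ rectangle row by row from the left, $p$ boxes at a time. There is room for $m$ batches, and no batch has two boxes in one column because $p\le c-s$. By Fact 2.3 the resulting diagram has a positive coefficient in $\alpha^m$.

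For $\mathbb F=\mathbb R$, restrict to the subspaces that contain a fixed subspace of dimension $s-1$. They form a projective space $\mathbb{RP}^{c-s}$. On it $\gamma$ has total class $1+a$, where $a$ generates the cohomology ring. So $\alpha^m$ restricts to $a^{mp}\ne0$. □

### 6.2 Additive preprocessing and augmentation

**Theorem 6.1.** *Let $0<r\le k<c\le n$ and $p=k-r+1$. Suppose that a real algorithm with $m$ seeds succeeds in finding an $n\times k$ matrix that completes its input. Its cost is at least $\lambda(n-c)$ in each of the following cases:*

*(a) all PSD matrices of nullity $r$ are admissible, and $mp\le r(c-r)$;*

*(b) all real matrices of nullity $r$ are admissible, the outputs are real, and $mp\le c-r$.*

*Proof.* Suppose that the cost is smaller. Apply Theorem 4.1 with $\rho=n-c$, taking for $\mathcal X$ the Hermitian matrices in case (a) and the real matrices in case (b). We obtain a matrix $A_0$ near which all outputs $U_i(A)$ are continuous.

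Let the columns of the $n\times c$ matrices $S$ and $T$ be orthonormal bases for the null spaces of $A_0^H$ and $A_0$. In case (a) take $S=T$ and $\mathbb F=\mathbb C$. In case (b) take real bases and $\mathbb F=\mathbb R$. For a small $\eta>0$ and $Y\in\mathrm{Gr}_r(\mathbb F^c)$ put
$$A_Y=A_0+\eta\,S(I_c-P_Y)T^H.$$
These matrices are admissible and lie in the neighborhood of $A_0$. The null space of $A_Y^H$ is $SY$.

Thus $U_i(A_Y)$ completes $A_Y$ exactly when the map
$$\phi_i:\ Y\to\mathbb F^k,\qquad \mathbf y\mapsto U_i(A_Y)^HS\mathbf y$$
is injective. Lemma 6.1 with $s=r$ and $j=0$ gives a subspace $Y$ for which all $m$ trees fail. □

**Corollary 6.1.** *Let $0<r\le k<n$. Suppose that a deterministic real algorithm returns the $n\times k$ factors of a nonsingular additive modification, or the blocks of a nonsingular augmentation by $k$ rows and columns. If it does so for all PSD inputs of nullity $r$, or with real outputs for all real inputs of nullity $r$, then its cost is at least $\lambda(n-k-1)$.*

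*Proof.* The factor or block $U$ completes the input. Take $m=1$ and $c=k+1$. □

**Corollary 6.2.** *Let $1\le r\le k\le n/2$ and fix $0<\epsilon<1$. Consider the task of finding an $n\times k$ matrix $U$ that makes $A+UU^H$ positive definite, for PSD inputs $A$ of nullity $r$.*

*(a) If $m(k-r+1)>r(n-r)$, then a fixed list of length $m$ succeeds.*

*(b) If $m(k-r+1)\le(1-\epsilon)r(n-r)$, then every successful real algorithm with $m$ seeds has cost $\Omega(n^\omega)$.*

*Proof.* Part (a) is Lemma 3.1 with $s=r$. For (b) take $c=n-\lfloor\epsilon n/2\rfloor$ in Theorem 6.1(a). Then $c>k$, and $c-r\ge(1-\epsilon)(n-r)$ because $n-r\ge n/2$. □

**Remark 6.1.** For $k=r$, Theorem 6.1(a) covers half as many seeds as Theorem 5.1(b). Continuity alone cannot close this gap, even for non-Hermitian inputs. Indeed, let $\operatorname{nul}A=1$, $\mathbf u_i=\mathbf e_i$ and $\mathbf v_i=\operatorname{adj}(A)\mathbf e_i$. Then
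$$\det(A+\mathbf u_i\mathbf v_i^H)=\|\operatorname{adj}(A)\mathbf e_i\|^2,$$
which is nonzero for some $i$. So $n$ continuous rules suffice, whereas a fixed list needs $2n-1$ members.

### 6.3 The range of a low-rank matrix

The dual preprocessing of [PQZ11] approximates the range of $A$ by the range of $C_-U$, where
$$C_-=A-AUH^{-1}V^HA,\qquad H=I+V^HAU.$$
Substituting $V^HAU=H-I$ gives $C_-U=AUH^{-1}$. So the nonsingularity of $H$, which scaling can ensure, leaves one more requirement. For an input of rank $q$ the method recovers the range exactly when $\operatorname{rank}(AU)=q$.

**Theorem 6.2.** *Let $0<q\le k<n$ and $p=k-q+1$. Consider the task of finding an $n\times k$ matrix $U$ with $\operatorname{rank}(AU)=q$, for complex $n\times n$ inputs $A$ of rank $q$.*

*(a) If $mp>q(n-q)$, then a fixed list of length $m$ succeeds.*

*(b) If $0\le\rho<q$ and $mp\le(q-\rho)(n-q)$, then every successful real algorithm with $m$ seeds has cost at least $\lambda(\rho)$, even if only PSD inputs are admissible.*

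*Proof.* The output is valid exactly when $U^H$ is injective on $\mathcal R(A^H)$. So (a) is Lemma 3.1 with $s=q$.

For (b), suppose that the cost is smaller. Theorem 4.1 gives a PSD matrix $A_0$ of rank $\rho$ near which the outputs are continuous. Put $c=n-\rho$, and let the columns of $T$ be an orthonormal basis for the null space of $A_0$. For a small $\eta>0$ and $Y\in\mathrm{Gr}_{q-\rho}(\mathbb C^c)$ the matrix
$$A_Y=A_0+\eta\,TP_YT^H$$
is PSD of rank $q$, and its range is $TY\oplus\mathcal R(A_0)$. These ranges form the bundle $\gamma\oplus\mathbb C^\rho$.

Apply Lemma 6.1 with $s=q-\rho$ and $j=\rho$ to the restrictions of the matrices $U_i(A_Y)^H$ to these ranges. Here $c-s=n-q\ge p$, so the lemma gives an admissible input on which all trees fail. □

Taking $\rho=q-1$ shows that a deterministic algorithm has cost at least $\lambda(q-1)$. Taking $\rho=\lfloor\epsilon q\rfloor$ for a fixed $0<\epsilon<1$ shows that the cost is still $\Omega(q^\omega)$ whenever $mp\le(1-\epsilon)q(n-q)$.
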